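\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On Pairing of Servers and the Mean Service Cycle Time\\ in Tandem Queueing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The problem of pairing servers in saturated tandem systems with finite buffers and independent service times is examined. Two copies of a mirror symmetric system are to receive their first and last servers, and two servers of each of two types are available. We show that if a system can hold at most three customers, then pairing like with like minimizes the sum of the mean cycle times, for all service time distributions with finite means. The number three is sharp. For every larger finite capacity, with the interior service times suitably chosen, there are two types whose mixed system is strictly faster than both matched systems, although any prescribed number of their moments coincide. Finally, for two-server systems and any two distinct distributions with bounded supports, pairing like with like is strictly better once the buffer is large enough.
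\end{abstract}

\section{Introduction}

We study tandem systems of single-server queues with finite buffers, in which the first server always has customers waiting. All service times are independent, and each server has its own distribution. Suppose that we have two servers with distribution function $F$ and two with distribution function $G$, and must build two systems of two servers. Should like be paired with like? If $\gamma(F,G)$ denotes the mean cycle time with $F$ at the first server and $G$ at the last, the question is whether
\begin{equation}\label{e-pair}
2\gamma(F,G)\geq\gamma(F,F)+\gamma(G,G).
\end{equation}
The same question can be asked about the end servers of a longer system whose interior is symmetric.

The question is suggested by the exact formulas of Krivulin and Nevzorov \cite{KN}. For two servers with service times $x$ and $y$ of finite variance, and zero interarrival times, they obtain the mean cycle time $\max(\E x,\E y)$ when the buffer is infinite. With no buffer, they obtain $\E\max(x,y)$ under manufacturing blocking, and $\E x+\E y$ under communication blocking. In these three cases the left side of (\ref{e-pair}) exceeds the right side by
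$$
|\E x-\E y|,\qquad \int_0^\infty(F(t)-G(t))^2\,dt,\qquad 0.
$$
The second quantity is the Cram\'er distance, or half the energy distance \cite{SR}. Since (\ref{e-pair}) holds for both extreme buffer capacities, one may expect it to hold for all those in between.

Earlier work on arranging unlike servers deals mostly with their order in a single system. Reversing a system does not change its mean cycle time \cite{YS,Muth79}, and results on the best order can be found in \cite{DG,YSS,CR}. The effect of differences between workers on output is studied in \cite{Buz}. For three servers without buffers, the mean cycle time is determined by an integral equation (see \cite{Muth84}), and a special case of the underlying recursion is the Lindley-type equation of \cite{Vla}. Inequalities of the form (\ref{e-pair}) are familiar from reflection positivity in statistical mechanics \cite{FILS}. We have not found (\ref{e-pair}) posed for tandem queues with general service times.

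We determine exactly for which numbers of servers and finite buffer capacities (\ref{e-pair}) holds for all distributions with finite means. Under either blocking rule, this happens if and only if the system can hold at most three customers. For two servers under manufacturing blocking, the admissible buffer capacities are thus $0$ and $1$. For each finite buffer capacity $b\geq2$, there are $F$ and $G$ with the same mean and variance such that the mixed system is faster than both matched systems. These examples have to depend on $b$, since we also prove that (\ref{e-pair}) holds for all large $b$ when $F$ and $G$ are fixed and have bounded supports.

The positive result rests on a minimum principle, which extends the formula $\E\max(x,y)$ to symmetric systems of three servers. The negative result comes from an exact calculation of a mixed second derivative with respect to the two distributions.

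Section~\ref{s-model} describes the systems, and Section~\ref{s-prel} collects the lemmas. The main theorem is proved in Section~\ref{s-main}. Large buffers are treated in Section~\ref{s-large}, and Section~\ref{s-concl} discusses the scope of the results.

\section{Tandem Queues with Finite Buffers}\label{s-model}

Consider $M\geq2$ servers in series, with a buffer of finite capacity $b_i\geq0$ between servers $i$ and $i+1$. Let $\tau_{in}$ be the $n$th service time at server $i$. These are independent nonnegative random variables (r.v.'s) with finite means, whose distributions depend only on $i$.

Denote the $n$th departure epoch from server $i$ by $D_i(n)$, and put $D_i(n)=0$ if $n\leq0$ or $i\in\{0,M+1\}$. Under manufacturing blocking, a served customer stays at the server until there is room downstream, so that
$$
D_i(n)=\max\bigl(\max(D_{i-1}(n),D_i(n-1))+\tau_{in},\;D_{i+1}(n-b_i-1)\bigr).
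$$
Under communication blocking, service does not begin until there is room downstream, so that
$$
D_i(n)=\max\bigl(D_{i-1}(n),D_i(n-1),D_{i+1}(n-b_i-1)\bigr)+\tau_{in}.
$$

The \emph{capacity} $N$ of the system is the largest number of customers that can have begun service at server $1$ without having left server $M$. With $N_i=\sum_{j=i}^{M-1}(b_j+1)$, we have $N=N_1+1$ under manufacturing blocking, and $N=N_1$ under communication blocking.

It is a standard consequence of the subadditive ergodic theorem (see \cite[Chapter~7]{BCOQ}) that the mean cycle time
$$
\gamma=\lim_{n\to\infty}\frac1nD_i(n)=\lim_{n\to\infty}\frac1n\E D_i(n)
$$
exists with probability one and does not depend on $i$. The throughput is $\pi=1/\gamma$. Each $D_i(n)$ is a maximum of sums of distinct service times. Hence, for two coupled systems that differ only in their service times,
\begin{equation}\label{e-lip}
|\gamma-\gamma'|\leq\sum_{i=1}^M\E|\tau_{i1}-\tau'_{i1}|.
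\end{equation}

We assume throughout that the interior of the system is symmetric. This means that $b_i=b_{M-i}$ for all $i$, and that servers $i$ and $M+1-i$ have the same distribution for $1<i<M$. For $M=2$ this is no restriction. We write $x_n=\tau_{1n}$ and $y_n=\tau_{Mn}$, and denote their distribution functions by $F$ and $G$. The mean cycle time, with the interior held fixed, is denoted by $\gamma(F,G)$.

Suppose that $M=2$, or that all interior service times are zero. Let $C_1(n)$ and $C_2(n)$ be the $n$th service completion epochs at the first and the last server. Substitution in the recursions shows that $D_i(n)=\max(C_1(n),C_2(n-N_i))$ for $1<i<M$, and that under both blocking rules
\begin{equation}\label{e-two}
\begin{aligned}
C_1(n)&=\max(C_1(n-1),C_2(n-N))+x_n,\\
C_2(n)&=\max(C_2(n-1),C_1(n))+y_n.
\end{aligned}
\end{equation}
Thus for $N\geq2$ such a system has the same mean cycle time as two servers under manufacturing blocking with buffer capacity $b=N-2$. We denote this value by $\gamma_b(F,G)$.

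\section{Preliminary Results}\label{s-prel}

In this section all service times are bounded by a constant $c$. The letters $x$ and $y$ stand for r.v.'s with distribution functions $F$ and $G$. Distinct r.v.'s without a customer index are taken to be independent.

We begin with three servers and no buffers. Let $m$ be a service time of the middle server, and $\Phi$ its distribution function. For a r.v.\ $W$ with values in $[0,c]$ and an independent copy $W'$, put
$$
\mathcal E(F,G;W)=\E\max(x-W,\,m,\,y-W')+\E\min(W,W').
$$
In terms of $w(t)=\Prob(W>t)$, $F_W(t)=\Prob(x-W\leq t)$ and $G_W(t)=\Prob(y-W\leq t)$, this reads
\begin{equation}\label{e-energy}
\mathcal E(F,G;W)=\int_0^c\bigl(1-\Phi F_WG_W+w^2\bigr)\,dt.
\end{equation}

\begin{lemma}\label{l-min}
For three servers with no buffers under manufacturing blocking, there is a r.v.\ $U$ with values in $[0,c]$ such that $\gamma(F,G)=\mathcal E(F,G;U)$. Moreover,
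\begin{equation}\label{e-min}
\gamma(F,F)=\min_W\mathcal E(F,F;W).
\end{equation}
\end{lemma}

\begin{proof}
Put $U_n=D_1(n)-D_2(n-1)\geq0$ and $Z_n=D_2(n)-D_1(n)$. Since $D_3(n)=D_2(n)+y_n$, the recursions give, with $y_0=0$,
\begin{equation}\label{e-three}
Z_n=\max(\tau_{2n},y_{n-1}-U_n),\qquad U_{n+1}=(x_{n+1}-Z_n)^+.
\end{equation}
Here $U_n$ is independent of $(x_{n+1},\tau_{2n},y_{n-1})$, and $D_2(n)-D_2(n-1)=U_n+Z_n$. Let the law of $U$ be a weak limit point of the Ces\`aro averages of the laws of $U_n$, and let $Z$ be distributed as $\max(m,y-U)$. Then $(x-Z)^+$ is distributed as $U$, and $\gamma=\E Z+\E U$. Therefore
$$
\mathcal E(F,G;U)=\E Z+\E(U-U')^++\E\min(U,U')=\gamma(F,G).
$$

Now let $F=G$. Define an operator on $L^2(0,c)$ by $(Kh)(t)=\E[h(x-t);\,x>t]$. It is an average of operators that restrict a function to $[0,x]$ and reflect it there. Hence $K$ is self-adjoint and $\|K\|\leq1$. Almost everywhere we have $F_W=F+Kw$. Since $Z$ has distribution function $\Phi F_U$ on $[0,c]$, the tail $u$ of $U$ satisfies $u=K(\Phi F_U)$. With $e=w-u$, formula (\ref{e-energy}) yields
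$$
\mathcal E(F,F;W)-\mathcal E(F,F;U)
=2\int_0^c\bigl(u-K(\Phi F_U)\bigr)e\,dt+\int_0^c\bigl(e^2-\Phi(Ke)^2\bigr)\,dt.
$$
The first integral vanishes, and the second is nonnegative.
\end{proof}

The next lemma concerns two servers with any buffer capacity $b\geq1$. Let $Y$ be the sum of $b$ independent copies of $y$.

\begin{lemma}\label{l-id}
There are r.v.'s $I,J$ with values in $[0,c]$ and $V,\tilde V$ with values in $[0,bc]$ such that $\gamma_b(F,G)=\E y+\E I=\E x+\E J$ and, for every continuous $\varphi$,
\begin{equation}\label{e-id}
\E\varphi(V+y-x)-\E\varphi(V)=\E\varphi(Y+J)-\E\varphi(Y)+\E\varphi(-I)-\varphi(0).
\end{equation}
The same identity holds with $\tilde V$ in place of $V$, when $F$ is interchanged with $G$ and $I$ with $J$. If the service times are integers, so are these four r.v.'s.
\end{lemma}

\begin{proof}
Consider (\ref{e-two}) with $N=b+2$, and let $S_1(n)=C_1(n)-x_n$ and $S_2(n)=C_2(n)-y_n$ be the starting epochs. For $n>N$ define
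$$
I_n=S_2(n+1)-C_2(n),\quad J_n=S_1(n+2)-C_1(n+1),\quad V_n=S_2(n)-S_1(n+1).
$$
Thus $I_n$ is an idle time of the second server, and $J_n$ is a blocking time of the first. Also put
$$
T_n=C_2(n)-C_1(n+1)=V_n+y_n-x_{n+1},\qquad Y_n=y_{n-b+1}+\cdots+y_n.
$$
Then $I_n=(-T_n)^+$ and $J_n=(C_2(n-b)-C_1(n+1))^+$. By iterating the second equation in (\ref{e-two}), we see that $C_2(n)-Y_n$ is the maximum of $C_2(n-b)$ and of terms that do not exceed $C_1(n+1)$. Hence $J_n=(T_n-Y_n)^+$.

It follows that $V_{n+1}=T_n+I_n-J_n$ is the point of $[0,Y_n]$ nearest to $T_n$, and so
$$
\varphi(T_n)-\varphi(V_{n+1})=\varphi(Y_n+J_n)-\varphi(Y_n)+\varphi(-I_n)-\varphi(0).
$$
From $0\leq V_n\leq Y_{n-1}$ we also get $I_n,J_n\leq c$. The r.v.\ $V_n$ is independent of $(y_n,x_{n+1})$. The first expression for $J_n$ involves $y_k$ only for $k\leq n-b$, so $J_n$ is independent of $Y_n$.

The pair $(C_2(n),C_1(n+N))$ satisfies (\ref{e-two}) with service times $(y_n,x_{n+N})$. The same argument applies to it and produces a sequence $\tilde V_n$, with $J_{n+N-1}$ in the role of $I_n$ and $I_{n+1}$ in the role of $J_n$. It remains to take expectations, average over $n$, and pass to a subsequence along which the averaged laws of $I_n,J_n,V_n,\tilde V_n$ all converge weakly.
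\end{proof}

Suppose that $F$ and $G$ have a common mean $\mu$ and variances $\sigma_F^2$ and $\sigma_G^2$, with $\sigma^2=(\sigma_F^2+\sigma_G^2)/2>0$. As in the classical argument for a single queue \cite{Kin,Mar}, we take $\varphi(t)=t^2$. With $\ell=\E I=\E J$, this gives $2\sigma^2=2b\mu\ell+\E I^2+\E J^2$. Therefore $\ell>0$ and
\begin{equation}\label{e-kappa}
\gamma_b(F,G)=\mu+\frac{\sigma^2}{b\mu+\kappa},\qquad
\kappa=\frac{\E I^2+\E J^2}{2\ell}\in[0,c].
\end{equation}
When means and variances agree, the faster system is thus the one with the larger $\kappa$.

We now study $\kappa$ for integer service times with generating functions $f$ and $g$. For a real Laurent polynomial $X$, write $\bar X(z)=X(1/z)$ and $|X|^2=X\bar X$. Let $\oint X$ denote the constant term of $X$, which is its mean over the unit circle. Fix integers $d\geq1$ and $L>d$, and a number $p\in(0,1)$, and put
$$
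f_0=z^d(1-p+pz),\qquad \mu=d+p,\qquad \varepsilon=p(1-p),\qquad \Theta=zf_0^b.
$$
Note that $1-|f_0|^2=\varepsilon|1-z|^2$. Let $\mathcal P$ be the affine space of real polynomials $f$ of degree at most $L$ with $f(1)=1$ and $f'(1)=\mu$. We call $f\in\mathcal P$ \emph{positive} if all its $L+1$ coefficients are positive. Since $0<\mu<L$, such polynomials form a nonempty open subset of $\mathcal P$, and $f_0$ lies in its closure. For $f,g\in\mathcal P$, the function
$$
R=\frac{1-f\bar g}{\varepsilon|1-z|^2}
$$
is a Laurent polynomial. Consider the linear equations
\begin{equation}\label{e-poly}
RP=\bar B-zf^bA,\qquad \bar RQ=\bar A-zg^bB,\qquad A(1)=B(1)=1
\end{equation}
for polynomials $A,B$ of degree less than $L$ and $P,Q$ of degree at most $bL+1$.

\begin{lemma}\label{l-rat}
For $(f,g)$ in a neighborhood of $(f_0,f_0)$ in $\mathcal P^2$, equations (\ref{e-poly}) have a unique solution, which is analytic in $(f,g)$. For positive $f$ and $g$ in this neighborhood,
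\begin{equation}\label{e-kAB}
\kappa=1+A'(1)+B'(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ and $g$ be positive. Apply Lemma~\ref{l-id} with $\varphi(t)=z^t$, where $|z|=1$, and divide both identities by $\ell(1-\bar z)$. Since $(1-z)/(1-\bar z)=-z$, we find that
$$
A=\frac{1-\E z^I}{\ell(1-z)},\quad B=\frac{1-\E z^J}{\ell(1-z)},\quad
P=\frac{\varepsilon}{\ell}(1-z)\E z^{\tilde V},\quad Q=\frac{\varepsilon}{\ell}(1-z)\E z^{V}
$$
solve (\ref{e-poly}). As $A'(1)=\E[I(I-1)]/(2\ell)$, and similarly for $B$, they satisfy (\ref{e-kAB}).

Write (\ref{e-poly}) as $\Lambda\xi=\xi_0$, where $\xi$ lists the unknown coefficients and the matrix $\Lambda$ is polynomial in $(f,g)$. At $(f_0,f_0)$ we have $R=1$, and the negative powers of $z$ show that $A$ and $B$ must be constant. Hence the homogeneous system has only the zero solution there, and $\Lambda$ is injective in a neighborhood. In this neighborhood the only possible solution is the rational function $\xi=(\Lambda^T\Lambda)^{-1}\Lambda^T\xi_0$, which has no poles there. It is a solution on a nonempty open set of positive pairs, and hence identically.
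\end{proof}

We use (\ref{e-kAB}) to define $\kappa(f,g)$ on the whole neighborhood. By uniqueness, interchanging $f$ and $g$ interchanges $A$ and $B$. In particular, $\kappa$ is symmetric.

Let $\mathcal H$ be the space of real Laurent polynomials that vanish at $z=1$, with the inner product
$$
(X_1,X_2)=\oint\frac{X_1\bar X_2}{|1-z|^2}.
$$
It is the orthogonal sum of the subspace $\mathcal H_+$ of polynomials in $z$ and the subspace $\mathcal H_-$ of polynomials in $1/z$. Denote the projections by $\Pi_+$ and $\Pi_-$.

\begin{lemma}\label{l-hess}
Let $\Delta=\varepsilon(1-z)^2h$, where $h\in\mathcal H_+$ has degree at most $L-2$. Write $\omega=zh\bar f_0=\bar\alpha+\beta$ with $\alpha,\beta\in\mathcal H_+$, and put $\eta=\Pi_+(\Theta\bar\beta)$. Then the mixed derivative $\kappa_{st}$ of $\kappa(f_0+s\Delta,f_0+t\Delta)$ at $s=t=0$ is given by
\begin{equation}\label{e-hess}
\frac{\kappa_{st}}2=(\alpha-\eta,\alpha-\eta)
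+\varepsilon\oint\Biggl(|\beta|^2\sum_{j=0}^{b-1}|f_0|^{2j}+|h|^2\bigl(1-(b+1)\Theta\bigr)\Biggr).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Delta=-\varepsilon z|1-z|^2h$, we have
$$
R=1+s\omega+t\bar\omega-st\,\varepsilon|1-z|^2|h|^2.
$$
At $s=t=0$ the solution is $A=B=1$, $P=1-\Theta$. Let subscripts denote derivatives at this point. We have $A(1)=B(1)=R(1)=1$ identically, and hence $P(1)=0$. So all derivatives of $A,B,P$ lie in $\mathcal H_+$. By symmetry, $A_s=B_t$, $A_t=B_s$ and $A_{st}=B_{st}$.

Put $\Theta_s=bzf_0^{b-1}\Delta\in\mathcal H_+$. Differentiation of the first equation in (\ref{e-poly}) gives
\begin{align}
P_s+\omega(1-\Theta)&=\bar A_t-\Theta A_s-\Theta_s,\label{e-s}\\
P_t+\bar\omega(1-\Theta)&=\bar A_s-\Theta A_t,\label{e-t}\\
P_{st}+X&=\bar A_{st}-\Theta A_{st}-\Theta_sA_t,\label{e-st}
\end{align}
where $X=\omega P_t+\bar\omega P_s-\varepsilon|1-z|^2|h|^2(1-\Theta)$.

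Observe that $\Theta\omega=z^2|f_0|^2f_0^{b-1}h$ lies in $\mathcal H_+$. Applying $\Pi_-$ to (\ref{e-s}) and (\ref{e-t}), we get
$$
A_t=\alpha,\qquad \bar A_s=\bar\beta-\Theta\bar\beta+\eta.
$$
Substitution in the same two equations yields
$$
P_t=\eta-\alpha,\qquad P_s=\Theta(\bar\alpha-\bar\eta)-(1-|\Theta|^2)\beta-\Theta_s.
$$

By (\ref{e-st}) we have $\bar A_{st}=\Pi_-X$. Hence $A_{st}'(1)=\sum_{j\geq1}jX_{-j}$, where $X_j$ is the coefficient of $z^j$ in $X$. Each term of $X$ has a double zero at $z=1$, so $X=(2-z-\bar z)X^\circ$ for a Laurent polynomial $X^\circ$. Summation by parts turns the last sum into $-\oint X^\circ$. Consequently,
$$
\frac{\kappa_{st}}2=A_{st}'(1)=-(P_t,\alpha)-(P_s,\beta)+\varepsilon\oint|h|^2(1-\Theta).
$$
Formula (\ref{e-hess}) now follows from the three equalities
\begin{align*}
(\Theta(\bar\alpha-\bar\eta),\beta)&=(\Theta\bar\beta,\alpha-\eta)=(\eta,\alpha-\eta),\\
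((1-|\Theta|^2)\beta,\beta)&=\varepsilon\oint|\beta|^2\sum_{j=0}^{b-1}|f_0|^{2j},\\
(\Theta_s,\beta)&=(\Theta_s,\omega)=-b\varepsilon\oint\Theta|h|^2.\qedhere
\end{align*}
\end{proof}

The last lemma is a form of Siegmund's formula for ladder heights \cite{Sie}. We include a proof, which covers lattice distributions as well.

\begin{lemma}\label{l-lad}
Consider a random walk with bounded steps of mean $0$, variance $2\sigma^2>0$ and characteristic function $\psi$. Let $\chi_+$ be its first strictly positive value, and $-\chi_-$ its first strictly negative value. Then
$$
\frac{\E\chi_+^2}{2\E\chi_+}+\frac{\E\chi_-^2}{2\E\chi_-}
=\frac2\pi\int_0^\infty\log\frac{\sigma^2t^2}{|1-\psi(t)|}\,\frac{dt}{t^2}.
$$
\end{lemma}

\begin{proof}
Put $k_\pm(t)=(1-\E e^{it\chi_\pm})/(-it\E\chi_\pm)$. The Wiener--Hopf factorization \cite[Chapter~XVIII]{Fel} states that $1-\psi(t)$ is a constant multiple of $(1-\E e^{it\chi_+})(1-\E e^{-it\chi_-})$. Letting $t\to0$ identifies the constant and gives $|1-\psi|=\sigma^2t^2|k_+k_-|$.

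In the upper half-plane, $k_\pm$ is a quotient of two analytic functions with positive real parts. Such functions are outer \cite[Chapter~II]{Gar}, so for $s>0$
$$
\log k_\pm(is)=\frac2\pi\int_0^\infty\frac{s\log|k_\pm(t)|}{s^2+t^2}\,dt.
$$
Divide by $-s$ and let $s\downarrow0$. The left side tends to $\E\chi_\pm^2/(2\E\chi_\pm)$. Since $|k_\pm|\leq1$, monotone convergence applies on the right.
\end{proof}

\section{Comparison of the Mean Cycle Times}\label{s-main}

The following theorem answers the question of the Introduction.

\begin{theorem}\label{t-main}
Fix the number of servers, symmetric finite buffer capacities, and either blocking rule. Let $N$ be the capacity of the system.
\begin{enumerate}
\item If $N\leq3$, then for every symmetric choice of the interior distributions and all $F$ and $G$, all with finite means,
\begin{equation}\label{e-chain}
\gamma(F,G)\geq\gamma(H,H)\geq\frac{\gamma(F,F)+\gamma(G,G)}2,\qquad H=\frac{F+G}2.
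\end{equation}
\item If $N\geq4$ and the interior service times, if any, are zero, then for every $r\geq2$ there are $F$ and $G$, supported on finitely many nonnegative integers and having the same first $r$ moments, such that
$$
\gamma(F,G)<\min\bigl(\gamma(F,F),\gamma(G,G)\bigr).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Truncation of the service times commutes with taking mixtures. In view of (\ref{e-lip}), we may therefore assume them to be bounded.

First consider three servers with no buffers under manufacturing blocking. For every $W$ we have $H_W=(F_W+G_W)/2$, and so $F_WG_W\leq H_W^2\leq(F_W^2+G_W^2)/2$. Then (\ref{e-energy}) gives
$$
\mathcal E(F,G;W)\geq\mathcal E(H,H;W)\geq\frac{\mathcal E(F,F;W)+\mathcal E(G,G;W)}2.
$$
In the first inequality, take for $W$ the r.v.\ supplied by Lemma~\ref{l-min} for $(F,G)$. In the second, take the one supplied for $(H,H)$. Bounding the right sides from below by (\ref{e-min}), we obtain (\ref{e-chain}).

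Next let $M=2$. If $N=1$, then $\gamma=\E x+\E y$, and (\ref{e-chain}) holds with equalities. If $N=2$, then $\gamma=\gamma_0(F,G)=\int_0^\infty(1-FG)\,dt$ by \cite{KN}, and (\ref{e-chain}) holds for the integrands. If $N=3$, then by (\ref{e-two}) the system is equivalent to the three-server system above with $m=0$.

The only other symmetric systems with $N\leq3$ have communication blocking, no buffers, and $M=3$ or $M=4$. In both of them $D_1(n)=D_2(n-1)+x_n$ and $D_M(n)=D_{M-1}(n)+y_n$. For $M=3$ this gives
$$
D_2(n)=D_2(n-1)+\max(x_n,y_{n-1})+\tau_{2n}.
$$
Hence $\gamma=\E\tau_{21}+\gamma_0(F,G)$, and (\ref{e-chain}) follows.

For $M=4$, put $U_n=D_2(n)-\tau_{2n}-D_3(n-1)$ and $Z_n=D_3(n)-\tau_{3n}-D_2(n)$. Then
$$
Z_n=(y_{n-1}-\tau_{2n}-U_n)^+,\qquad U_{n+1}=(x_{n+1}-\tau_{3n}-Z_n)^+.
$$
This is (\ref{e-three}) with zero middle service times, and with end service times $(x_{n+1}-\tau_{3n})^+$ and $(y_{n-1}-\tau_{2n})^+$. Denote their distribution functions by $F^*$ and $G^*$. The initial value $U_1$ amounts to a single service time and does not affect the limit. Since $D_3(n)-D_3(n-1)=U_n+Z_n+\tau_{2n}+\tau_{3n}$, we get
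$$
\gamma(F,G)=2\E\tau_{21}+\gamma_1(F^*,G^*).
$$
Servers $2$ and $3$ have the same distribution, so $F^*$ and $G^*$ are the images of $F$ and $G$ under one affine map. Thus (\ref{e-chain}) follows from the case of $\gamma_1$.

\emph{Part 2.} By (\ref{e-two}) it suffices to consider $\gamma_b$ with $b=N-2\geq2$. Put $d=r+1$, $\zeta=z^{bd+1}$ and $L=4(bd+1)+d+1$. We apply Lemma~\ref{l-hess} to the two-dimensional space of polynomials
$$
h=v\,(4+4\zeta+3\zeta^2+2\zeta^3+\zeta^4),\qquad v=(1-z)^{r-1}(v_0+v_1z),\quad v_0,v_1\in\mathbb R.
$$
The functions $\alpha,\beta,\eta$ are linear in $v$ and polynomial in $p$. Let us evaluate them at $p=0$, where $f_0=z^d$ and $\Theta=\zeta$.

Since $v$ has degree at most $d-1$ and vanishes at $1$, the function $a=z^{d-1}\bar v$ lies in $\mathcal H_+$ and also has degree at most $d-1$. We obtain
$$
\alpha=4a,\qquad \beta=\bar a\,(4\zeta+3\zeta^2+2\zeta^3+\zeta^4),\qquad
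\Theta\bar\beta=a\,(4+3\bar\zeta+2\bar\zeta^2+\bar\zeta^3).
$$
As $a\bar\zeta^j\in\mathcal H_-$ for $j\geq1$, we have $\eta=4a=\alpha$. So the first term in (\ref{e-hess}) is $O(p^2)$. Furthermore, $\oint|v|^2\zeta^j=0$ for $j\neq0$, and therefore at $p=0$
$$
\oint|\beta|^2=30\oint|v|^2,\qquad \oint|h|^2=46\oint|v|^2,\qquad \oint\Theta|h|^2=36\oint|v|^2.
$$
Since $30b+46-36(b+1)=10-6b$, formula (\ref{e-hess}) becomes
$$
\frac{\kappa_{st}}2=\bigl((10-6b)p+O(p^2)\bigr)\oint|v|^2,
$$
uniformly in $v$. Because $b\geq2$, we can fix $p>0$ so small that $\kappa_{st}$ is a negative definite quadratic form on our two-dimensional space of directions $\Delta$.

By Lemma~\ref{l-rat}, this form remains negative definite when the derivative is taken at $(f_1,f_1)$, for a positive $f_1\in\mathcal P$ close enough to $f_0$. At that point the first derivatives $\kappa_s$ and $\kappa_t$ are equal by symmetry, and they are linear in $\Delta$. Choose $\Delta\neq0$ in our space so that they vanish.

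For small $t>0$, the polynomials $f=f_1+t\Delta$ and $g=f_1-t\Delta$ are positive, and thus generate distributions $F$ and $G$. Their first $r$ moments agree, because $(1-z)^{r+1}$ divides $\Delta$. By Taylor's formula, both $\kappa(f,g)-\kappa(f,f)$ and $\kappa(f,g)-\kappa(g,g)$ equal $-2t^2\kappa_{st}+O(t^3)$, which is positive for small $t$. The three systems have the same $\mu$ and $\sigma^2$, so (\ref{e-kappa}) completes the proof.
\end{proof}

\begin{corollary}
Under the conditions of part~1 of Theorem~\ref{t-main}, if $F$ and $G$ have positive means, then the throughputs satisfy
$$
\pi(F,F)+\pi(G,G)\geq2\pi(F,G).
$$
For the distributions of part~2, the opposite strict inequality holds.
\end{corollary}

\begin{proof}
The function $1/\gamma$ is convex and decreasing for $\gamma>0$.
\end{proof}

\section{Tandem Queues with Large Buffers}\label{s-large}

We now fix the distributions of two servers and let the buffer grow. If the means are equal, then by (\ref{e-kappa}) the two sides of (\ref{e-pair}) differ by $O(b^{-2})$, and we need the limit of $\kappa$ to compare them. Denote the characteristic functions of $F$ and $G$ by $\hat F$ and $\hat G$.

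\begin{theorem}\label{t-large}
Let $F$ and $G$ have bounded supports.
\begin{enumerate}
\item If they have a common mean $\mu$, and $\sigma^2=(\sigma_F^2+\sigma_G^2)/2>0$, then as $b\to\infty$,
$$
\gamma_b(F,G)=\mu+\frac{\sigma^2}{b\mu+\kappa_\infty(F,G)+o(1)},
$$
where
$$
\kappa_\infty(F,G)=\frac2\pi\int_0^\infty\log\frac{\sigma^2t^2}{|1-\hat F(t)\hat G(-t)|}\,\frac{dt}{t^2}.
$$
\item If $F\neq G$, then $2\gamma_b(F,G)>\gamma_b(F,F)+\gamma_b(G,G)$ for all sufficiently large $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} We use the notation of Lemma~\ref{l-id} and its proof. For each $n$, consider the random walk with steps $x_{j+1}-y_j$, $j>n$. Let $\nu_n$ be the number of steps until it first becomes strictly positive, and $\chi_n$ its value at that time. The r.v.\ $\nu_n$ is finite with probability one, and $\chi_n$ is distributed as $\chi_+$ of Lemma~\ref{l-lad}. Both are independent of $I_n$.

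Fix an integer $k$. Suppose that $I_n>0$, so that $V_{n+1}=0$. Suppose also that $\nu_n\leq k$, and that $Y_j\geq kc$ for $n<j\leq n+k$. Then $-T_j$ coincides with the walk up to $j=n+\nu_n$. Hence the next positive term of the sequence $(I_j)$ after $I_n$ equals $\chi_n$.

Let $\lambda$ be a limit point of the Ces\`aro averages of $\Prob(I_n>0)$, along the subsequence chosen in Lemma~\ref{l-id}. For $q=1,2$, compare $\sum I_n^q$ with $\sum\chi_n^q\mathbf 1\{I_n>0\}$ by matching each $\chi_n$ with the next positive $I_j$. All terms lie in $[0,c^q]$, and one term of each finite sum is left unmatched. Taking expectations and averaging, we get
$$
|\E I^q-\lambda\E\chi_+^q|\leq c^q\bigl(\lambda\Prob(\nu_1>k)+k\Prob(Y<kc)\bigr).
$$
By (\ref{e-kappa}), $\lambda\geq\ell/c\geq\sigma^2/(c(b\mu+c))$. On the other hand, $\Prob(Y<kc)\leq e^{kc}(\E e^{-y})^b$ is exponentially small in $b$. We divide by $\lambda$, and let first $b\to\infty$ and then $k\to\infty$. This shows that $\E I^q/\lambda\to\E\chi_+^q$, and so
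$$
\frac{\E I^2}{\E I}\to\frac{\E\chi_+^2}{\E\chi_+}.
$$
Interchanging the servers gives the same statement for $J$ and $\chi_-$. Part~1 now follows from (\ref{e-kappa}) and Lemma~\ref{l-lad}.

\emph{Part 2.} If $F$ is degenerate, then $\gamma_b(F,F)=\E x$. Otherwise $\gamma_b(F,F)\to\E x$ by (\ref{e-kappa}). The same applies to $G$. Since $\gamma_b(F,G)\geq\max(\E x,\E y)$, the assertion holds when the means differ.

Let the means equal $\mu$. Then $\sigma^2>0$, and part~1 shows that
\begin{multline*}
\lim_{b\to\infty}b^2\mu^2\bigl(2\gamma_b(F,G)-\gamma_b(F,F)-\gamma_b(G,G)\bigr)\\
=\sigma_F^2\kappa_\infty(F,F)+\sigma_G^2\kappa_\infty(G,G)-2\sigma^2\kappa_\infty(F,G).
\end{multline*}
Here and below, a term with zero variance is omitted. We have
$$
2|1-\hat F\overline{\hat G}|\geq2\operatorname{Re}(1-\hat F\overline{\hat G})=(1-|\hat F|^2)+(1-|\hat G|^2)+|\hat F-\hat G|^2.
$$
Together with the concavity of the logarithm, this gives, for almost all $t$,
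$$
\sigma_F^2\log\frac{1-|\hat F|^2}{\sigma_F^2t^2}+\sigma_G^2\log\frac{1-|\hat G|^2}{\sigma_G^2t^2}
\leq2\sigma^2\log\frac{|1-\hat F\overline{\hat G}|}{\sigma^2t^2}.
$$
The inequality is strict on the nonempty open set where $\hat F\neq\hat G$. Integrating against $dt/t^2$, we conclude that the limit above is positive.
\end{proof}

\section{Concluding Remarks}\label{s-concl}

The first inequality in (\ref{e-chain}) has a meaning of its own. In a symmetric system of capacity at most three, replacing both end distributions by their average never increases the mean cycle time. It is analogous to the fact that symmetrizing a Markov chain does not increase its capacities in the sense of potential theory \cite{GL}. That analogy suggested the proof.

Neither zero nor integer service times are essential in part~2 of Theorem~\ref{t-main}. Add to every service time an independent r.v., uniform on $[\delta,2\delta]$. The first $r$ moments still agree, and by (\ref{e-lip}) the strict inequality persists for small $\delta$.

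The examples are obtained by perturbation, and we give no lower bound on what mixing can gain. There is a simple upper bound. For a common mean $\mu>0$, service times bounded by $c$, and $b\geq1$, formula (\ref{e-kappa}) implies
$$
\gamma_b(F,F)+\gamma_b(G,G)-2\gamma_b(F,G)\leq\frac{2c\sigma^2}{b^2\mu^2}.
$$

Finally, the service times in the examples are nearly constant, with rare short services and rare long ones. We do not know whether (\ref{e-pair}) holds for two servers and every buffer capacity within a regular class, such as the distributions with log-concave densities.

\end{document}
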